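# On the Sharp Complexity Exponent of High-order Regularization for Many Smooth Objectives in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-order regularization method of Calderón, Diniz-Ehrhardt, and Martínez stops after $O(\varepsilon^{-1/p-1})$ iterations, whatever the number of objectives. We consider a fixed compact feasible set that satisfies the Mangasarian–Fromovitz condition, and sufficiently smooth objectives with bounded derivatives. For any $\xi>0$ and suitable algorithmic parameters, we improve the bound to $O(\varepsilon^{-1/p-1/2-\xi})$, with a constant that still does not depend on the number of objectives. Conversely, we construct quadratic objectives on a ball, whose dimension and radius do not depend on $\varepsilon$, for which the method takes at least a multiple of $\varepsilon^{-1/p-1/2+\xi}$ iterations although every subproblem is solved globally.

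## 1 Introduction

Descent methods for multiobjective optimization (MO) improve all the objectives $f_1,\dots,f_r$ at each iteration. They stop when a convex combination of the gradients, corrected by constraint multipliers, has norm at most $\varepsilon$. The prototype is the steepest descent method of Fliege and Svaiter [11], whose complexity is $O(\varepsilon^{-2})$ [12]. Building on the scalar methods of [2, 19], Calderón, Diniz-Ehrhardt, and Martínez [5] introduced a method of order $p$ that admits nonconvex constraints. When the model error has order $p+1$, their bound is

$$O(\varepsilon^{-\frac1p-1}) \tag{1}$$

iterations, with a constant that does not depend on $r$.

The bound (1) is sharp in general. In the examples of Cartis, Gould, and Toint [7], however, the iterates leave every bounded set as $\varepsilon\to0$. In those of Carmon, Duchi, Hinder, and Sidford [6], the dimension tends to infinity. Sampaio [20] transferred the first-order bound of [6] to MO by embedding the scalar instances. None of these examples covers smooth objectives on a fixed compact set, such as the spheres that motivate [5].

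For one objective, refinements are known. Gratton, Sim, and Toint [14] replace $O$ by $o$ on a fixed problem. The gradient trajectories of a polynomial inside a ball have length bounded in terms of the dimension, the degree, and the radius [9]. For a definable function with bounded gradient trajectories, Josz [15] obtains the rate $o(1/k)$ for the smallest gradient norm in the gradient method with small steps. Since a step at precision $\varepsilon$ has length of order $\varepsilon^{1/p}$, these facts suggest that (1) might be reduced to $O(\varepsilon^{-1/p})$ for smooth problems in fixed dimension.

We prove that, if the bound is to remain independent of $r$, the correct exponent lies exactly halfway between these two: it is $\frac1p+\frac12$.

Theorem 2.1 is the upper bound. It assumes $C^\nu$ data with bounded derivatives, a compact feasible set in $\mathbb R^n$ with a constraint qualification, a large enough initial regularization, and a complementarity tolerance at most $\varepsilon$. It gives the exponent $\frac1p+\frac12+\frac n\nu+\xi$ for every $\xi>0$.

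Theorem 2.2 is the example. It attains the exponent $\frac1p+\frac12-\xi$ with quadratic objectives, Taylor models, and global solution of the subproblems. The objectives and their number depend on $\varepsilon$, whereas the feasible ball depends only on $p$ and $\xi$. For $p=1$ it shows that multiobjective steepest descent with a constant step may need almost $\varepsilon^{-3/2}$ iterations on quadratics in fixed dimension. This lower bound concerns the method of [5], not arbitrary algorithms. To our knowledge, neither theorem was known for any $p$.

Both results come from one question: how long can a sequence be if each of its points is critical for a polynomial that is monotone along the whole sequence? Several tools in our answer are borrowed.

- The reduction from smooth functions to polynomials is Yomdin's [21].
- Lemma 2.1 is a version of standard facts on isotropic sets [16, Chapter VIII].
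- Deriving a uniform count from coverings of limit sets is in the spirit of Furstenberg's microsets [13].
- Lemma 2.3 superposes many scales in finitely many coordinates, as in Assouad's embedding [1]. Its kernel is of the kind that describes rough vertical curves in Heisenberg groups [8, 17].

**Notation**

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. Inequalities and minima of vectors are componentwise.

The letters $c$ and $C$ denote positive constants that may change from line to line.

We write $E(t)=(\cos t,\sin t)$ and $[u,v]=u_1v_2-u_2v_1$ for $u,v\in\mathbb R^2$, so that $[E(s),E(t)]=\sin(t-s)$. For vectors made of several planar blocks, $[u,v]$ is the sum over the blocks. It is antisymmetric and $|[u,v]|\le\|u\|\|v\|$.

## 2 Main results

Let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$. We consider the problem

$$\text{Minimize } F(x)\ \text{ subject to }\ x\in\Omega=\{x: h_E(x)=0,\ h_I(x)\le0\}. \tag{2}$$

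Fix an integer $p\ge1$. The models $M_i^{\bar x}$ are continuously differentiable and satisfy, for all $\bar x,x\in\Omega$,

$$\|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le L\|x-\bar x\|^p, \tag{3}$$

$$M_i^{\bar x}(\bar x)=f_i(\bar x),\qquad f_i(x)\le M_i^{\bar x}(x)+L\|x-\bar x\|^{p+1}. \tag{4}$$

This is the case $\beta=1$ of [5], which covers the Taylor polynomials of order $p$ of smooth functions. The method of [5] is the following.

**Algorithm 2.1**

Let $x^0\in\Omega$, $\alpha,\varepsilon\in(0,1)$, and $\delta,\theta,\sigma_{min}>0$ be given. Set $k\leftarrow0$ and $\sigma\leftarrow\sigma_{min}$.

**Step 1.** Compute $x\in\Omega$, weights $\gamma\ge0$ with $\sum_i\gamma_i=1$, and multipliers $\lambda$ and $\mu\ge0$ such that

$$M_i^{x^k}(x)+\sigma\|x-x^k\|^{p+1}\le f_i(x^k),\qquad i=1,\dots,r, \tag{5}$$

$$\Big\|\sum_i\gamma_i\nabla\big(M_i^{x^k}(x)+\sigma\|x-x^k\|^{p+1}\big)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Big\|\le\theta\|x-x^k\|^p, \tag{6}$$

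$$\|\min\{\mu,-h_I(x)\}\|\le\delta. \tag{7}$$

**Step 2.** Stop if $\rho:=\|\sum_i\gamma_i\nabla f_i(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon$.

**Step 3.** If

$$f_i(x)\le f_i(x^k)-\alpha\,\sigma^{-1/p}\Big(\frac{\varepsilon}{2p+4}\Big)^{\frac{p+1}p},\qquad i=1,\dots,r, \tag{8}$$

set $x^{k+1}=x$ and $k\leftarrow k+1$. Otherwise set $\sigma\leftarrow2\sigma$. Return to Step 1.

Step 1 asks for an approximate solution of the subproblem

$$\text{Minimize }\ \Phi_k(x):=\max_i\big(M_i^{x^k}(x)-f_i(x^k)\big)+\sigma\|x-x^k\|^{p+1}\ \text{ subject to } x\in\Omega. \tag{9}$$

We call a run *exact* if every trial point is a global solution of (9) and $(\gamma,\lambda,\mu)$ are KKT multipliers of (9) at that point.

The upper bound uses the following facts from semialgebraic geometry.

**(S1)** [3, 10] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic set is a finite union of semialgebraic $C^2$ submanifolds. Semialgebraic set-valued maps have semialgebraic selections, and semialgebraic maps are $C^1$ outside a set of smaller dimension. In a semialgebraic family of maps of one variable, each member is piecewise $C^1$ with monotone coordinates, and the number of pieces is bounded over the family.

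**(S2)** [4, 18] If a sequence of compact sets taken from a semialgebraic family converges in the Hausdorff metric, its limit is semialgebraic.

For a polynomial map $\psi:\mathbb R^n\to\mathbb R^D$, define

$$\Lambda(\psi)=\{(\psi(x),\gamma)\in[-1,1]^{2D}: x\in\mathbb R^n,\ \gamma^T\psi'(x)=0\}.$$

**Lemma 2.1** *Let $\psi^1,\psi^2,\dots$ be polynomial maps from $\mathbb R^n$ to $\mathbb R^D$ of bounded degree. Assume that the closures of the nonempty sets $\Lambda(\psi^m)$ converge to a compact set $\Lambda$ in the Hausdorff metric. Then there are finitely many $C^2$ submanifolds of $\mathbb R^D$ such that each $(y,\gamma)\in\Lambda$ satisfies $y\in S$ and $\gamma\perp T_yS$ for one of these manifolds $S$.*

**Proof** By (S2), $\Lambda$ is semialgebraic. We first show that it contains no semialgebraic $C^1$ arc $(y(t),\gamma(t))$, $t\in[0,1]$, along which $\gamma^Ty'>0$.

Suppose that such an arc exists. Let $\epsilon_m\to0$ exceed the Hausdorff distance between $\Lambda(\psi^m)$ and $\Lambda$. The conditions

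$$\tilde\gamma^T\psi'(x)=0,\qquad \|(\psi(x),\tilde\gamma)-(y(t),\gamma(t))\|<\epsilon$$

are semialgebraic in $x,\tilde\gamma,\epsilon,t$ and the coefficients of $\psi$. Wherever a solution $(x,\tilde\gamma)$ exists, select one as a semialgebraic function of $(\psi,\epsilon,t)$. Taking $(\psi,\epsilon)=(\psi^m,\epsilon_m)$ gives maps $x_m(t)$, $\gamma_m(t)$, and $y_m(t)=\psi^m(x_m(t))$ on $[0,1]$.

By (S1), these maps are $C^1$ with monotone coordinates on an interval whose length is bounded away from zero. Along a subsequence, these intervals contain a common interval $[t_0,t_1]$ with $t_0<t_1$. There, $\gamma_m^Ty_m'=0$ by the chain rule, and $\int\|y_m'\|\le C$ by monotonicity. Hence

$$\Big|\int_{t_0}^{t_1}\gamma^Ty_m'\Big|=\Big|\int_{t_0}^{t_1}(\gamma-\gamma_m)^Ty_m'\Big|\le C\epsilon_m .$$

Since $y_m\to y$ uniformly, integration by parts gives $\int_{t_0}^{t_1}\gamma^Ty_m'\to\int_{t_0}^{t_1}\gamma^Ty'>0$. This is a contradiction.

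Now let $S$ be a semialgebraic $C^2$ submanifold, and consider the semialgebraic set

$$S'=\{y\in S:\ (y,\gamma)\in\Lambda\text{ for some }\gamma\not\perp T_yS\}.$$

If $\dim S'=\dim S$, then $\gamma$ can be selected as a semialgebraic $C^1$ function of $y$ on a nonempty relatively open subset of $S$. A short arc in a tangent direction that has positive inner product with $\gamma$ then contradicts the first part. So $S'$ is empty or has smaller dimension than $S$.

Start with $S=\mathbb R^D$, decompose $S'$ into submanifolds, and repeat the process on each of them. The process ends, and every $y$ belongs to $S\setminus S'$ for one of the manifolds obtained. □

The next lemma is the source of the exponent $1/2$. It requires no bound on the points or on the coefficients.

**Lemma 2.2** *Given $n$, $d$, and $\xi>0$, there is $C$ with the following property. Let $N\ge2$, $x^1,\dots,x^N\in\mathbb R^n$, and let $P_1,\dots,P_N$ be polynomials of degree at most $d$ such that, for all $j$ and all $k<N$,*

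$$\nabla P_j(x^j)=0,\qquad P_j(x^{k+1})-P_j(x^k)\ge\tau>0. \tag{10}$$

*Then $N\le C(V/\tau)^{1/2+\xi}$, where $V=\max_j\big(P_j(x^N)-P_j(x^1)\big)$.*

**Proof** Put $\chi=1/2+\xi$. For a nonempty set $I$ of indices, let

$$V(I)=\max_{j,k,k'\in I}|P_j(x^k)-P_j(x^{k'})|.$$

We claim that there is $m=m(n,d,\xi)$ such that the indices of every system (10) can be covered by at most $m$ sets $I_l$ with

$$\sum_lV(I_l)^\chi\le\tfrac12V^\chi. \tag{11}$$

The claim implies the lemma, with $C=2m$, by induction on $N$. Indeed, each $I_l$ is a proper subset by (11), and it defines a system (10) if it has at least two elements. Since $V\ge\tau$,

$$N\le m+2m\sum_l(V(I_l)/\tau)^\chi\le 2m(V/\tau)^\chi .$$

Suppose that the claim is false, and take a counterexample for each $m$. We may assume that $V=1$ and that $P_j(x^1)=0$ for all $j$. Among the $P_j$, choose a basis of their span whose determinant, relative to any fixed basis of that span, has the largest absolute value. By Cramer's rule, every $P_j$ has coordinates in $[-1,1]$ in the chosen basis. Appending zero polynomials, we obtain a map $\psi^m$ with $D=\binom{n+d}{d}$ components such that

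$$P_j=(\gamma^j)^T\psi^m,\qquad \gamma^j\in[-1,1]^D,\qquad y^j:=\psi^m(x^j)\in[0,1]^D,\qquad y^1\le y^2\le\dots\le y^N.$$

The finite set $Z_m=\{(y^j,\gamma^j)\}$ is contained in $\Lambda(\psi^m)$. For $W\subset[-1,1]^{2D}$, define

$$\mathcal V(W)=\sup\{|\gamma^T(y'-y'')|:\ (y,\gamma),(y',\gamma'),(y'',\gamma'')\in W\}.$$

Then $V(I)=\mathcal V(\{(y^j,\gamma^j):j\in I\})$.

Along a subsequence, $Z_m$ and the closure of $\Lambda(\psi^m)$ converge to compact sets $Z\subset\Lambda$. The first components $y,y'$ of any two elements of $Z$ are comparable. Therefore $\|y-y'\|\le|\sum_iy_i-\sum_iy_i'|$.

Each manifold $S$ given by Lemma 2.1 is a countable union of subsets $O$ on which

$$\operatorname{dist}(y'-y,T_yS)\le C_O\|y'-y\|^2\qquad\text{for all } y,y'\in O.$$

The countably many sets $Z_O=\{(y,\gamma)\in Z: y\in O,\ \gamma\perp T_yS\}$ cover $Z$. Divide $[0,D]$ into $M$ equal intervals, and split $Z_O$ according to the interval that contains $\sum_iy_i$. In each piece $W$ we have $\|y'-y\|\le D/M$, and so $\mathcal V(W)\le2\sqrt D\,C_O(D/M)^2$. The sum of $\mathcal V(W)^\chi$ over these pieces is $O(M^{1-2\chi})$, which tends to zero.

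Choosing $M$ separately for each $O$, we obtain a countable cover of $Z$ with $\sum\mathcal V(W)^\chi<1/4$. Replace each $W$ by an open neighborhood in $[-1,1]^{2D}$, so small that the sum remains below $1/2$. Finitely many of these neighborhoods cover $Z$, and they cover $Z_m$ for all large $m$ in the subsequence. This yields (11) with a bounded number of sets, contrary to the choice of the counterexamples. □

We can now improve (1). Let $\nu\ge2$ be an integer.

**A1.** The set $\Omega$ is compact and contained in a closed cube $Q$. The functions $h_E$ and $h_I$ are $C^\nu$, and the Mangasarian–Fromovitz constraint qualification holds at every point of $\Omega$.

**A2.** The objectives are $C^\nu$, their derivatives of orders $1,\dots,\nu$ are bounded by $H$ on $Q$, and (3)–(4) hold.

**A3.** $\sigma_{min}\ge L/(1-\alpha)$ and $\delta\le\varepsilon$.

**Theorem 2.1** *Assume A1–A3, and let $\xi>0$. Then every run of Algorithm 2.1, exact or not, stops after at most*

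$$C\,\varepsilon^{-\left(\frac1p+\frac12+\frac n\nu+\xi\right)} \tag{12}$$

*trial points. The constant $C$ depends on $n,p,\nu,\xi,Q,h_E,h_I,H,L,\alpha,\theta,\sigma_{min}$. It does not depend on $\varepsilon$, on $r$, or otherwise on the objectives.*

**Proof** By (4), (5), and A3, and by (3) and (6), every trial point satisfies

$$f_i(x)\le f_i(x^k)-\alpha\sigma\|x-x^k\|^{p+1},\qquad \rho\le(\theta+L+(p+1)\sigma)\|x-x^k\|^p. \tag{13}$$

If $\sigma\ge\theta$ and $\rho>\varepsilon$, these inequalities imply (8). So $\sigma\le\max\{\sigma_{min},2\theta\}$ throughout, and the number of rejected trial points is bounded by a constant.

For $k\ge1$, let $\gamma^k,\lambda^k,\mu^k,\rho_k$ be the quantities computed together with the accepted point $x^k$. Define

$$\mathcal L_k=(\gamma^k)^TF+(\lambda^k)^Th_E+(\mu^k)^Th_I.$$

By (13),

$$\varepsilon<\rho_k=\|\nabla\mathcal L_k(x^k)\|\le C,\qquad f_i(x^{k-1})-f_i(x^k)\ge c\rho_k^{1+1/p}\quad\text{for all } i. \tag{14}$$

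In particular, it suffices to consider small $\varepsilon$.

For small $\varepsilon$, the multipliers are bounded by a constant. Indeed, $h_E'(x^k)^T\lambda^k+h_I'(x^k)^T\mu^k$ is bounded by (14). If the multipliers were unbounded as $\varepsilon\to0$, we could normalize them and take limits using (7). This would give $x\in\Omega$ and $(\lambda,\mu)\ne0$ with $\mu\ge0$, $\mu^Th_I(x)=0$, and $h_E'(x)^T\lambda+h_I'(x)^T\mu=0$, contrary to A1. Thus the derivatives of $\mathcal L_k$ up to order $\nu$ are uniformly bounded on $Q$.

Fix $\eta\in(\varepsilon,C]$, and consider the indices with $\eta/2<\rho_k\le\eta$. Divide $Q$ into at most $C\eta^{-n/\nu}$ cubes of diameter at most $\eta^{1/\nu}$. Group the indices according to the cube that contains $x^k$ and the set $\{l:\mu_l^k>\varepsilon\}$. There are at most $C\eta^{-n/\nu}$ groups.

Let $k$ and $k'$ belong to the same group. By (7), for each $l$ either $\mu^k_l\le\varepsilon$ or $|(h_I)_l(x^{k'})|\le\varepsilon$. Therefore

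$$|\mathcal L_k(x^{k'})-(\gamma^k)^TF(x^{k'})|\le C\varepsilon .$$

Let $P_k$ be the Taylor polynomial of degree $\nu-1$ of $-\mathcal L_k$ at $x^k$, with its linear term removed. Then $\nabla P_k(x^k)=0$. Both the Taylor remainder and the removed term are $O(\eta)$ on the cube. So, for some constant $C_*$,

$$|P_k(x^{k'})+(\gamma^k)^TF(x^{k'})|\le C_*\eta. \tag{15}$$

Retain the first index of the group and every $m$-th index after it. By (14), we can choose $m\le C\eta^{-1/p}$ so that every $f_i$ decreases by at least $3C_*\eta$ between consecutive retained indices. By (15), the retained points and polynomials satisfy (10) with $\tau=C_*\eta$ and $V\le C$. By Lemma 2.2, at most $C\eta^{-1/2-\xi}$ indices are retained.

Consequently, at most $C\eta^{-1/p-1/2-n/\nu-\xi}$ indices satisfy $\eta/2<\rho_k\le\eta$. Summing over $\eta=2\varepsilon,4\varepsilon,8\varepsilon,\dots$ gives (12). □

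Some condition on $\sigma_{min}$ is necessary. Take $p=n=r=1$, $\Omega=[-2,2]$, $f_1(x)=2(1-\varepsilon^2)x^2$, $x^0=1$, and $\sigma_{min}=1$, with $\varepsilon$ small. The exact run with linear models gives $x^{k+1}=-(1-2\varepsilon^2)x^k$. These points pass (8) for a multiple of $\varepsilon^{-2}$ iterations.

We turn to the example. Its basic element is a product of two affine functions that vanish at a point $x(s)$ of a curve, so that $x(s)$ is critical for the product. Along the curve, the first factor behaves like $t-s$, and the second has a minimum at $t=s$. The product is then monotone. On a smooth curve it would grow like $(t-s)^3$. The following lemma provides a rough curve, with velocity $b$, on which the growth is almost quadratic at the scale $1/\omega$.

**Lemma 2.3** *For every $\kappa>0$ there are integers $B\ge2$ and $n_0$, and a constant $C$, with the following property. For each $\omega=B^J$, $J\ge1$, there are smooth maps $a,b:\mathbb R\to\mathbb R^{n_0}$ such that*

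$$\|a\|\le C,\quad \|b\|=1,\quad \|b'\|\le C\omega,\quad \|b''\|\le C\omega^2,\quad b(t+2\pi)=-b(t), \tag{16}$$

*and $K(s,t):=\langle a(s),b(t)\rangle$ satisfies $K(s,t)=-K(t,s)$ and*

$$K(s,t)\ge\omega^{-\kappa}\min\{1,\omega(t-s)\}\qquad\text{for } 0\le t-s\le1. \tag{17}$$

**Proof** Define

$$g(t)=\Big(\frac{E((2m-1)t)}{\sqrt{2m-1}}\Big)_{m=1}^B,\qquad W(t)=\sum_{m=1}^B\frac{\sin((2m-1)t)}{2m-1},\qquad H_B=\sum_{m=1}^B\frac1{2m-1}.$$

Then $[g(s),g(t)]=W(t-s)$, $\|g\|^2=H_B\le1+\log B$, and

$$\|g(s)-g(t)\|\le2\sqrt{H_B}\,\min\{1,B|t-s|\}.$$

For large $B$ we have

$$W(t)\ge\tfrac12\min\{1,Bt\}\qquad\text{for } 0\le t\le1. \tag{18}$$

To see this, note that $W'(t)=\sin(2Bt)/(2\sin t)$, and put $\operatorname{Si}(t)=\int_0^t(\sin u)/u\,du$. For $t\le\pi/(2B)$ we get $W(t)\ge\frac12\operatorname{Si}(2Bt)\ge Bt/2$, because $\operatorname{Si}$ is concave on $[0,\pi]$ and $\operatorname{Si}(\pi)>\pi/2$. The local minima of $W$ in $(0,\pi/2)$ are at the multiples of $\pi/B$, and their values increase because $1/\sin t$ decreases. Hence $W(t)\ge W(\pi/B)$ on $[\pi/(2B),1]$. Finally, $W(\pi/B)\to\frac12\operatorname{Si}(2\pi)>0.7$ as $B\to\infty$.

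Fix $B$ such that (18) holds and $(32H_B)^2\le B^\kappa$. Put $\varrho=1/(32H_B)$ and $g_j(t)=\varrho^jg(B^jt)$ for $0\le j<J$. Define

$$A(t)=\sum_jg_j(t),\qquad \zeta(t)=\sum_{j<j'}[g_j(t),g_{j'}(t)],\qquad K_0(s,t)=[A(s),A(t)]+\zeta(s)-\zeta(t).$$

The kernel $K_0$ is antisymmetric. Expanding the brackets gives

$$K_0(s,t)=\sum_j\Big(\varrho^{2j}W(B^j(t-s))+\sum_{j'>j}[g_j(s)-g_j(t),\,g_{j'}(s)+g_{j'}(t)]\Big). \tag{19}$$

Let $0\le t-s\le1$ and $m_j=\min\{1,B^{j+1}(t-s)\}$. The inner sum in (19) has absolute value at most

$$\varrho^{2j}m_j\,\frac{4H_B\varrho}{1-\varrho}\le\frac{\varrho^{2j}m_j}4 .$$

Let $j_0$ be the largest $j<J$ with $B^j(t-s)\le1$. By (18), the terms of (19) with $j\le j_0$ are at least $\varrho^{2j}m_j/4$. If $j_0<J-1$, then $m_{j_0}=1$, and the remaining terms have total absolute value at most

$$(H_B+1/4)\frac{\varrho^{2j_0+2}}{1-\varrho^2}\le\frac{\varrho^{2j_0}}8 .$$

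Since $\varrho^{2J}\ge\omega^{-\kappa}$, in all cases

$$K_0(s,t)\ge\tfrac18\,\omega^{-\kappa}\min\{1,\omega(t-s)\}.$$

It remains to normalize. We have $K_0(s,t)=\langle a_0(s),b_0(t)\rangle$, where $b_0=(A,\zeta,1)\in\mathbb R^{2B+2}$ and $\|a_0\|,\|b_0\|\le C_0$, with $C_0$ independent of $J$. The components of $b_0$ are trigonometric polynomials of degree at most $4\omega$. By Bernstein's inequality, $\|b_0'\|\le C\omega$ and $\|b_0''\|\le C\omega^2$. Set

$$a_1=32C_0\,(a_0,0),\qquad b_1=\frac1{2C_0}\Big(b_0,\sqrt{4C_0^2-\|b_0\|^2}\Big),$$

$$a(s)=\big(a_1(s)\cos\tfrac s2,\ a_1(s)\sin\tfrac s2\big),\qquad b(t)=\big(b_1(t)\cos\tfrac t2,\ b_1(t)\sin\tfrac t2\big).$$

Then (16) holds, and $K(s,t)=16K_0(s,t)\cos\frac{t-s}2$ satisfies (17). □

In the example, $T$ copies of this curve run at geometrically decreasing speeds. Where the product attached to one copy ceases to be monotone, the product attached to the next slower copy compensates for it. Additional affine terms couple consecutive copies, so that the subproblems offer no shortcut.

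**Theorem 2.2** *Let $p,T\ge1$ be integers, and fix $\alpha,\theta,\sigma_{min}$. There are a dimension $n$ and a closed ball $\Omega\subset\mathbb R^n$, both depending only on $T$, and a constant $c>0$, such that the following holds for all sufficiently small $\varepsilon$. There are $x^0\in\Omega$, an integer*

$$N\ge c\,\varepsilon^{-\left(\frac1p+\frac{T}{2T+3p+1}\right)}, \tag{20}$$

*and $r\le2nN$ quadratic objectives for which every exact run of Algorithm 2.1 with Taylor models of order $p$ completes $N$ iterations without stopping. The $N$ subproblems have unique solutions, which are interior to $\Omega$. At each of $x^1,\dots,x^N$, all convex combinations of the gradients have norm greater than $\varepsilon$. The coefficients of the objectives tend uniformly to zero with $\varepsilon$.*

**Proof** Write $\sigma=\sigma_{min}$. Constants depend only on $p,T,\sigma$, and limits refer to $\varepsilon\to0$.

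*The iterates.* Apply Lemma 2.3 with $\kappa=1/T$, taking for $\omega$ the largest power of $B$ such that $\omega^{2T+3p+1}\le1/\varepsilon$. Define

$$m=\Big\lceil2\pi\Big(\frac{(p+1)\sigma}{2\varepsilon}\Big)^{1/p}\Big\rceil,\qquad \tau_l=\frac{2\pi}{m\,\omega^l}\quad(0\le l\le T),\qquad N=\lfloor1/\tau_T\rfloor .$$

Then (20) holds.

The variable is $x=(X_0,\dots,X_T)$, where $X_0=z_0\in\mathbb R^2$ and $X_l=(z_l,w_l)\in\mathbb R^2\times\mathbb R^{n_0}$ for $l\ge1$. Thus $n=2+T(n_0+2)$. For $k\ge0$, define $x^k$ by

$$z_l^k=E(k\tau_l),\qquad w_l^k=\tau_l\sum_{i=0}^{k-1}b(i\tau_l).$$

Since $2\pi/\tau_l$ is an integer and $b(t+2\pi)=-b(t)$, any $4\pi/\tau_l$ consecutive terms of the sum cancel. Hence $\|w_l^k\|\le4\pi$, and all the points $x^k$ are interior to

$$\Omega=\{x:\|x\|^2\le169(T+1)\}.$$

By (16), the steps $s^k=x^{k+1}-x^k$ have a common length $\ell$, with $\ell/\tau_0\to1$. Moreover, $\|s^{k+1}-s^k\|\le C\tau_0^2$. Put

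$$\eta=(p+1)\sigma\ell^p,\qquad v_l=(G\omega^{2+\kappa})^l\,\eta\quad(0\le l\le T),$$

where the constant $G\ge1$ will be chosen below. Then

$$\eta/\varepsilon\to2,\qquad v_T\le C\omega^{-3p},\qquad \ell\le C\omega^{-3}. \tag{21}$$

*The objectives.* Let $\hat x^k=x^k$ if $p=1$, and $\hat x^k=x^{k+1}$ if $p\ge2$. For $0\le j<N$ and $1\le l\le T$, define the affine maps

$$S_{lj}(x)=[\hat z_l^j,z_l],\qquad U_{lj}(x)=\langle a(j\tau_l),w_l-w_l^j\rangle,$$

$$\Psi_{lj}(x)=X_l-X_l^{j+1}-R_{lj}(z_{l-1}-z_{l-1}^{j+1}).$$

Here $R_{lj}$ is the linear map that sends $z_{l-1}^{k+1}-z_{l-1}^k$ to $X_l^{k+1}-X_l^k$ for $k=j$ and $k=j+1$. The sum and the difference of these two planar vectors are orthogonal, and have lengths at least $c\tau_{l-1}$ and $c\tau_{l-1}^2$. Their images have lengths at most $C\tau_l$ and $C\omega\tau_l^2$. So $R_{lj}$ is well defined, and

$$\|R_{lj}\|\le C/\omega. \tag{22}$$

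Note that $S_{lj}(\hat x^j)=0$. Since $K(s,s)=0$, we also have $U_{lj}(x^j)=U_{lj}(x^{j+1})=0$. Put

$$\bar f_j(x)=-\frac\eta\ell\langle s^j,x\rangle-\sum_{l=1}^Tv_lS_{lj}(x)U_{lj}(x).$$

The objectives are

$$f_{jle}(x)=\bar f_j(x)+\omega v_{l-1}\langle e,\Psi_{lj}(x)\rangle, \tag{23}$$

where $0\le j<N$, $1\le l\le T$, and $e$ ranges over the coordinate vectors of $\mathbb R^{n_0+2}$ and their negatives. There are at most $2nN$ of them. Their coefficients are $O(v_T)$, which tends to zero.

*Descent along every step.* Let $D_kf$ denote $\langle\nabla f(\hat x^k),s^k\rangle$. When $p\ge2$, we also allow $D_kf$ to denote $f(x^{k+1})-f(x^k)$. The two meanings agree for affine functions. We prove that, with either meaning,

$$D_kf_{jle}\le-\eta\ell\quad\text{for }0\le j,k<N,\ \text{ with equality if } j=k. \tag{24}$$

Fix $j$ and $k$, and put $u_l=\min\{1,|k-j|\tau_l\}$ and $\Theta_l=v_l\tau_lu_l^2$. The constants $C_1,C_2,C_3$ below do not depend on $G$.

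First, $\|s^k-s^j\|\le C\tau_0u_0$. Therefore

$$\frac\eta\ell\langle s^j,s^k\rangle=\eta\ell-\frac\eta{2\ell}\|s^k-s^j\|^2\ge\eta\ell-C_1\Theta_0. \tag{25}$$

Second, the sequence $k\mapsto D_k\Psi_{lj}$ vanishes at $k=j$ and $k=j+1$. By (16) and (22), it is bounded by $C\tau_l$, and its second differences are bounded by $C\tau_l\tau_{l-1}^2$. Hence $\|D_k\Psi_{lj}\|\le C\tau_lu_{l-1}^2$, that is,

$$\omega v_{l-1}\|D_k\Psi_{lj}\|\le C_2\Theta_{l-1}. \tag{26}$$

Third, with either meaning of $D_k$, there is $k'\in\{k,k+1\}$ such that

$$D_k(S_{lj}U_{lj})=\sin((k-j)\tau_l)\,\tau_l\,K(j\tau_l,k\tau_l)+U_{lj}(x^{k'})\,D_kS_{lj}. \tag{27}$$

Suppose that $|k-j|\tau_l\le1$. The increment of $U_{lj}$ on step $i$ is $\tau_lK(j\tau_l,i\tau_l)$. By (17), it has the sign of $i-j$ for all $i$ between $j$ and $k$. So $U_{lj}(x^{k'})\ge0$. Also $D_kS_{lj}\ge0$, because for small $\varepsilon$ it is an increment of the sine function inside $[-\pi/2,\pi/2]$. Thus, by (17) and (27),

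$$v_lD_k(S_{lj}U_{lj})\ge\tfrac12v_l\,|k-j|\,\tau_l^2\,\omega^{-\kappa}u_{l-1}\ge\tfrac12v_l\,\omega^{-2-\kappa}\tau_{l-1}u_{l-1}^2=\tfrac G2\Theta_{l-1}.$$

This case always occurs for $l=T$.

If $|k-j|\tau_l>1$, then $u_l=u_{l-1}=1$. In this case (27) gives $v_l|D_k(S_{lj}U_{lj})|\le C\Theta_l$, and we have $\frac G2\Theta_{l-1}\le\Theta_l$. Combining the two cases,

$$\sum_{l=1}^Tv_lD_k(S_{lj}U_{lj})\ge\frac G2\sum_{l=0}^{T-1}\Theta_l-C_3\sum_{l=1}^{T-1}\Theta_l. \tag{28}$$

Choose $G=1+2(C_1+C_2+C_3)$. Then (25), (26), and (28) give the inequality in (24). For $j=k$, both (27) and $D_k\Psi_{lj}$ vanish, which gives the equality.

*Global solution of the subproblems.* The models are the linearizations of the objectives if $p=1$, and the objectives themselves if $p\ge2$. By (24), for $0\le k<N$,

$$\Phi_k(x^{k+1})=-\eta\ell+\sigma\ell^{p+1}<0 .$$

We show that $x^{k+1}$ is the only minimizer of $\Phi_k$ on $\mathbb R^n$.

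Let $p=1$. The function $\bar f_k$ is the average of $f_{kle}$ and $f_{kl(-e)}$, and $\nabla\bar f_k(x^k)=-2\sigma s^k$. Hence

$$\Phi_k(x)\ge-2\sigma\langle s^k,x-x^k\rangle+\sigma\|x-x^k\|^2=\Phi_k(x^{k+1})+\sigma\|x-x^{k+1}\|^2 .$$

Let $p\ge2$. Write $y=x-x^{k+1}=(Y_0,\dots,Y_T)\ne0$, and put

$$\Pi=\sum_{l=1}^T\omega v_{l-1}\|\Psi_{lk}(x)\|.$$

The gradient of $\sigma\|\cdot\|^{p+1}$ at $s^k$ is $(\eta/\ell)s^k$, and its Hessian at a point $u$ is at least $(p+1)\sigma\|u\|^{p-1}I$. By homogeneity and compactness,

$$\int_0^1(1-t)\|s^k+ty\|^{p-1}dt\ge c(\ell+\|y\|)^{p-1}.$$

So Taylor's formula gives

$$\sigma\|s^k+y\|^{p+1}-\sigma\ell^{p+1}-\frac\eta\ell\langle s^k,y\rangle\ge c\big(\ell^{p-1}\|y\|^2+\|y\|^{p+1}\big).$$

The maps $S_{lk}$, $U_{lk}$, and $\Psi_{lk}$ vanish at $x^{k+1}$. In particular, $|S_{lk}(x)U_{lk}(x)|\le C\|Y_l\|^2$. Keeping only the objectives with $j=k$ in the maximum (9), and using the equality in (24), we obtain

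$$\Phi_k(x)-\Phi_k(x^{k+1})\ge c\big(\ell^{p-1}\|y\|^2+\|y\|^{p+1}+\Pi\big)-C\sum_{l=1}^Tv_l\|Y_l\|^2. \tag{29}$$

If $\|y\|\ge\omega^{-3}$, then (21) bounds the last sum by $C\omega^{-3p}\|y\|^2\le C\omega^{-3}\|y\|^{p+1}$. So (29) is positive for small $\varepsilon$.

If $\|y\|<\omega^{-3}$, then (22) gives

$$\|\Psi_{lk}(x)\|\le C\omega^{-3},\qquad \|Y_l\|\le\|\Psi_{lk}(x)\|+C\omega^{-1}\|Y_{l-1}\|.$$

It follows that

$$v_l\|Y_l\|^2\le C\omega^\kappa\big(\omega^{-2}\Pi+v_{l-1}\|Y_{l-1}\|^2\big).$$

Iterating this inequality, and using $\omega^{\kappa T}=\omega$ and $v_0=(p+1)\sigma\ell^p$, we get

$$\sum_{l=1}^Tv_l\|Y_l\|^2\le C\omega^{-1}\Pi+C(\omega\ell)\,\ell^{p-1}\|y\|^2 .$$

By (21), $\omega\ell\to0$. So (29) is positive for small $\varepsilon$ in this case too.

*The run.* At $x^k$, with $0\le k<N$, an exact run produces the trial point $x^{k+1}$. This point is interior, so $\mu=0$. By (24), every objective $f$ satisfies

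$$\langle\nabla f(x^{k+1}),s^k\rangle\le-\tfrac34\eta\ell,\qquad f(x^{k+1})-f(x^k)\le-\tfrac34\eta\ell. \tag{30}$$

For $p\ge2$ this is immediate. For $p=1$, both left-hand sides differ from $D_kf$ by $O(v_T\ell^2)=o(\eta\ell)$.

By the first inequality in (30), every convex combination of the gradients at $x^{k+1}$ has norm at least $3\eta/4>\varepsilon$. So the algorithm does not stop. By the second inequality, every objective decreases by at least

$$\sigma\ell^{p+1}=\sigma^{-1/p}\Big(\frac{\eta}{p+1}\Big)^{\frac{p+1}p},$$

and (8) holds. Hence $x^{k+1}$ is accepted and $\sigma$ is unchanged. Induction on $k$ finishes the proof. □

The two theorems determine the exponent. Call a number $t$ *admissible* if, for every $n$, there is $\nu$ such that A1–A3 imply an iteration bound $C\varepsilon^{-t}$. Here $C$ may depend on $t$ and on the data listed in Theorem 2.1, but not on $r$.

**Corollary 2.1** *The infimum of the admissible numbers is $\frac1p+\frac12$. It remains the same if only quadratic objectives, Taylor models, and exact runs are considered.*

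**Proof** By Theorem 2.1, every $t>\frac1p+\frac12$ is admissible. Conversely, fix $H,L>0$ and $\sigma_{min}\ge L/(1-\alpha)$, and take $\delta=\varepsilon$. For small $\varepsilon$, the problems of Theorem 2.2 satisfy A1–A3 for every $\nu$. The exponent in (20) tends to $\frac1p+\frac12$ as $T\to\infty$. □

## 3 Conclusions

The bound (1) can be read as $\varepsilon^{-1/p}$ steps per unit length along a path of length $\varepsilon^{-1}$. For sufficiently smooth problems satisfying A1–A3 in fixed dimension, the second factor can be replaced by $\varepsilon^{-1/2-\xi}$, uniformly in the number of objectives. Quadratic objectives show that no exponent smaller than $1/2$ works in every dimension, however accurately the subproblems are solved. In particular, the uniform bound on the length of polynomial gradient trajectories [9] has no analogue for the iterates of multiobjective steepest descent that is independent of $r$.

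Three questions remain open. The constant of Lemma 2.2 comes from a compactness argument, and we have no explicit estimate for it. The dimension in Theorem 2.2 grows as the exponent approaches $\frac1p+\frac12$, so the optimal exponent for a given small $n$ is not determined. Finally, we have treated model errors of order $p+1$, and not the case $\beta<1$ of [5].
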